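# Minimax Exponents for Partial Derivatives of a Log-Variance Function with an Unknown Rough Mean and Bounded Irregular Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the heteroscedastic model $Y=g(X)+f(X)U$ on $[0,1]^d$ when the mean, the design density and the error law are all unknown. The design density is bounded above and away from zero, $g$ is $\alpha$-Hölder, and the logarithm of the variance $r=f^2$ is $\beta$-Hölder, with $\alpha\le\beta$. The error is bounded and independent of $X$, and has mass at least of order $t^{a_1}$ and $t^{a_2}$ within distance $t$ of its two endpoints. For every dimension and all known positive values of these parameters, we determine, up to logarithms, the minimax sup-norm rate for $\partial^m\ln r$, $1\le|m|<\beta$. The same rate holds for $\partial^m r$ if the error law is known. When $a_1=a_2=a\le2$ and $d\ge2$, the exponent is
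$$\frac{\beta-|m|}{2\beta+d}\cdot\frac{2\alpha+d}{a\alpha+d}.$$
For $a<2$, every mean rougher than the variance therefore costs a power of the sample size. Yet the classical known-mean rate is beaten by a power however small $\alpha$ is.

**Keywords:** heteroscedastic model; partial derivative; irregular errors; minimax rate; strong convergence rate

**MSC:** 62G08; 62G20; 42C40

## 1. Introduction

We observe independent copies of $(X,Y)$ from the model
$$Y_i=g(X_i)+f(X_i)U_i,\qquad i=1,\dots,n.\tag{1}$$
Here $X_i\in[0,1]^d$, $f>0$, and the error $U_i$ is independent of $X_i$, with mean zero and variance one. The goal is to recover the partial derivatives of $r=f^2$ and of $\ln r$. We write $\alpha$ for the Hölder smoothness of $g$ and $\beta$ for that of $r$.

Kou and Zhang [1] estimate $\partial^m r$ by wavelets, for bounded responses, a known mean and a known design density. They obtain the almost sure uniform rate $(\ln n/n)^{(\beta-|m|)/(2\beta+d)}$, which is Stone's optimal rate for regular errors [2]. However, bounded errors such as uniform ones are not regular, and the mean is rarely known. We ask what the optimal rate is once both facts are taken into account.

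The two effects have been studied separately. The effect of an unknown mean was examined by Hall and Carroll [3] and settled for regular fixed designs in [4,5]. For a random design with $d=1$, Shen et al. [6] found the rate $n^{-4\alpha\beta/(4\alpha\beta+2\alpha+\beta)}\vee n^{-\beta/(2\beta+1)}$ for $r$. Recent work [7,8] treats a constant variance in higher dimensions. In this theory a sufficiently smooth mean is harmless, while the exponent tends to zero with $\alpha$.

Irregular errors allow faster rates. If the errors have mass of order $t^a$ within $t$ of an endpoint, a $\beta$-Hölder boundary can be estimated at the rate $n^{-\beta/(a\beta+d)}$, up to logarithms [9–11]. Chichignoud [12] obtains this rate with $a=1$ for a scale function under uniform multiplicative noise, where there is no mean to estimate. The closest result to ours is that of Reiß and Selk [13]. For $a=d=1$ and $\alpha\le1$, they estimate linear functionals of an $\alpha$-Hölder boundary at the rate $n^{-(\alpha+1/2)/(\alpha+1)}$, using a bias correction that relies on a jump of the error density. Their exponent is the corresponding limit of ours as $\beta\to\infty$.

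To our knowledge, the rate with both a rough mean and irregular errors has not been determined. Theorem 1 gives it up to logarithms, for $\alpha\le\beta$ and under the assumptions of Section 2. No density or tail expansion is required of the error law. As an example, take uniform errors, $d=2$, $\alpha=1$, $\beta=3$ and $|m|=1$.

| Method or benchmark | Rate, up to logarithms |
|---|---|
| Smoothed difference of two boundary estimators (direct bound) | $n^{-2/9}$ |
| Classical rate, as in [1] | $n^{-1/4}$ |
| **Minimax rate with unknown mean (Theorem 1)** | $n^{-1/3}$ |
| Minimax rate with known mean (Remark 2) | $n^{-2/5}$ |

The estimator rests on the following observation. At large arguments, the cumulant generating function of a bounded error looks like a broken line. The residual error of a pilot estimate of the mean contributes an analytic function. A combination of exponential moments that annihilates polynomials removes the analytic part and retains the break. High moments have been used for boundary estimation in [14], and estimating equations orthogonal to high order in [15]. Signed measures that annihilate polynomials but not $|x|$ appear in [16].

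The lower bound randomizes the mean, as in [4,6]. Instead of matching moments, we shift the random mean in a direction that interpolates the observations nearest to the two boundaries.

Section 2 states the assumptions and defines the estimator. Section 3 proves four lemmas. Section 4 contains the main theorem and its proof.

## 2. Multiwavelet Estimator

Let $\|\cdot\|$ be the sup norm on $[0,1]^d$. For $\sigma>0$, let $\|u\|_{H^\sigma}$ be the maximum of the sup norms of the derivatives of $u$ of order less than $\sigma$ and the $(\sigma+1-\lceil\sigma\rceil)$-Hölder constants of those of order $\lceil\sigma\rceil-1$. Fix $0<\alpha\le\beta$, $0<a_1\le a_2$ and $L\ge2$.

**A1:** $\|g\|_{H^\alpha}\le L$ and $\|\ln r\|_{H^\beta}\le L$.

**A2:** $X$ has a density with values in $[1/L,L]$.

**A3:** $U$ is independent of $X$ and lies in an interval $[u_-,u_+]$ of length at most $L$. The variable $V=(U-u_-)/(u_+-u_-)$ satisfies
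$$\mathbb P(V\le t)\ge t^{a_1}/L,\qquad \mathbb P(V\ge1-t)\ge t^{a_2}/L,\qquad 0<t\le1 .$$

The endpoints $u_\pm$ are unknown, and the order $a_1\le a_2$ can be arranged by changing the sign of $Y$. Uniform errors have $a_1=a_2=1$. Assumption A3 is stronger than the conditions on the errors in [1], where $U$ and $X$ are only required to be uncorrelated.

Put $\bar\alpha=\min(\alpha,1)$, $\bar a=\min(a_2,2)$, and
$$\gamma=\frac{\alpha}{a_1\alpha+d},\qquad b=\min\Big\{2,\ a_1+a_2+\frac d{\bar\alpha}\Big\},\qquad
\kappa=\min\Big\{\frac1{\bar a\beta+d},\ \frac{1+(b-\bar a)\gamma}{b\beta+d}\Big\}.\tag{2}$$
Since $b\ge\bar a$, the number $\kappa$ is the solution of
$$1-d\kappa=\bar a\beta\kappa+(b-\bar a)(\beta\kappa-\gamma)_+ .\tag{3}$$

Throughout, $\ell=\ln n$ and $n$ is large. Constants depend only on $d,\alpha,\beta,a_1,a_2,L$. We write $x\lesssim y$ for $x\le Cy$, $x\asymp y$ for the two-sided bound, and $x\preceq y$ for $x\le C\ell^Cy$. *With high probability* means with probability at least $1-e^{-c\ell^2}$, uniformly under A1–A3. Polynomially many such events hold together with high probability. We use the seminorms
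$$[u]_0=\inf_{c\in\mathbb R}\|u-c\|,\qquad [u]_m=\|\partial^mu\|\quad(m\ne0).$$

Set $G=g+u_-f$, $F=(u_+-u_-)f$ and $\theta=\ln F$. Then
$$Y=G(X)+F(X)V,\qquad r=e^{2\theta}\operatorname{Var}V.\tag{4}$$
As $2\le u_+-u_-\le L$ and $\alpha\le\beta$, the norms $\|G\|_{H^\alpha}$, $\|F\|_{H^\beta}$ and $\|\theta\|_{H^\beta}$ are bounded.

For dyadic $h$, let $\mathcal S_h$ consist of the functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $h$. These are multiwavelet approximation spaces [17], and derivatives are taken cube by cube. The orthogonal projection $\Pi_h$ onto $\mathcal S_h$ is bounded in sup norm. Let $\sigma\le\beta$ and $\|u\|_{H^\sigma}\lesssim1$. Taylor's formula and the equivalence of norms on polynomials give $\|u-\Pi_hu\|\lesssim h^\sigma$ and
$$\|\partial^m(\hat u-u)\|\lesssim h^{-|m|}\big(\|\hat u-u\|+h^\sigma\big),\qquad \hat u\in\mathcal S_h,\ |m|<\sigma .\tag{5}$$

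The *lower envelope* in $\mathcal S_h$ of finitely many points $(x_\iota,z_\iota)$ is defined by a linear program, in the spirit of [10,11]. On each cube it is the polynomial $P$ of largest integral subject to $P(x_\iota)\le z_\iota$ for all $x_\iota$ in that cube. Ties are broken by a fixed rule, and we take zero if there is no maximizer. The *upper envelope* is defined symmetrically.

Let $h$ and $\rho$ be the largest powers of two not exceeding $n^{-\kappa}$ and $n^{-\gamma/\alpha}$. Thus $\rho^\alpha\asymp n^{-\gamma}$ and $n\rho^d\asymp n^{a_1\gamma}$. Put
$$\delta=\ell^{1+3/a_1}n^{-\gamma},\qquad w=\delta+h^\beta+\Big(\frac{\ell^3}{nh^d}\Big)^{1/a_2},\qquad T=\lceil\beta\ell\rceil .$$
Since $\kappa<1/d$, $w$ is bounded by a negative power of $n$. Split the sample into $T+3$ batches of size $N=\lfloor n/(T+3)\rfloor\asymp n/\ell$. Each use of the data below takes a fresh batch.

First let $\hat G$ be the lower envelope in $\mathcal S_\rho$ of the points $(X_i,Y_i)$, and put $R_i=Y_i-\hat G(X_i)$. Next let $\hat F$ be the upper envelope in $\mathcal S_h$ of the points $(X_i,R_i)$, and put $\theta_0=\Pi_h\ln\max(\hat F,1/n)$. The final estimator $\hat\theta$ is defined in three cases.

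**Case I: $a_2<2$ and $\beta\kappa\le\gamma$.** Take $\hat\theta=\theta_0$.

**Case II: Case I fails and $b=2$.** This is the main case. Let $\Lambda=\ell^{-4-12/a_2}/w$ if $a_2<2$, and $\Lambda=\ell^3$ otherwise. In either event,
$$\Lambda\ge\ell^3,\qquad \Lambda w\le\ell^{-4-12/a_2}.\tag{6}$$
Let $q$ be the least integer with $q\ge2\beta\ell$ and $q\equiv2\pmod 4$. For $0\le j<2q$, define
$$\lambda_j=\Lambda\cos\frac{\pi j}q,\qquad c_j=\frac{(-1)^j}{2q},\qquad A=\frac{\Lambda}{2q}\tan\frac\pi{2q}\asymp\frac\Lambda{\ell^2}.$$
Given $\theta_t$, compute on a fresh batch
$$Z_i=R_ie^{-\theta_t(X_i)},\qquad \hat M_j=\frac1N\sum_ie^{\lambda_jZ_i},\qquad W_i=\frac1A\sum_jc_j\frac{e^{\lambda_jZ_i}}{\hat M_j},$$
and set
$$\theta_{t+1}=\theta_t+\hat\Pi W,\tag{7}$$
where $\hat\Pi W$ is the least squares fit of the $W_i$ on the $X_i$ in $\mathcal S_h$. Take $\hat\theta=\theta_T$. If the error law is known, replace $\hat M_j$ by $\mathbb Ee^{\lambda_jV}$.

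**Case III: Case I fails and $b<2$.** This forces $d=1$ and $a_1+a_2<1$. We use differences at close design points, as in [6–8]. Choose a dyadic $\tau\asymp\rho(h^\beta n^\gamma)^{1/\bar\alpha}$. Form all points $(X_i,R_i-R_l)$, where $i$ comes from one fresh batch, $l$ from another, and $X_i,X_l$ lie in the same dyadic interval of length $\tau$. Let $\tilde F$ be their upper envelope in $\mathcal S_h$, and take $\hat\theta=\Pi_h\ln\max(\tilde F,1/n)$.

Finally, put $\hat r=\hat v\,e^{2\hat\theta}$. Here $\hat v=\operatorname{Var}V$ if the error law is known. Otherwise $\hat v$ is the empirical variance of $R_ie^{-\hat\theta(X_i)}$ on a fresh batch.

## 3. Four Lemmas

The first three lemmas serve the upper bound, and the fourth serves the lower bound.

**Lemma 1.** *There is a power of two $J=J(\beta,d)$ with the following property, for every dyadic $h$. Let $\sigma\le\beta$ and $\|u\|_{H^\sigma}\lesssim1$. Suppose that $z_\iota\ge u(x_\iota)-\varepsilon$ for all $\iota$, and that every dyadic cube of side $h/J$ contains an $x_\iota$ with $z_\iota\le u(x_\iota)+\varepsilon$. Then the lower envelope $\hat u\in\mathcal S_h$ satisfies $\|\hat u-u\|\lesssim\varepsilon+h^\sigma$. The symmetric statement holds for upper envelopes.*

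**Proof.** Fix a cube $Q$ of side $h$. Let $P_0$ be a Taylor polynomial of $u$ on $Q$ and put $\varepsilon'=\varepsilon+\sup_Q|u-P_0|$. Then $P_0-\varepsilon'$ is feasible. Let $P$ be any feasible polynomial whose integral is at least as large, and put $D=P-P_0$.

The average of $D$ over $Q$ is at least $-\varepsilon'$. Each subcube has a point where $D\le\varepsilon'$, so $D\le\varepsilon'+CJ^{-1}\sup_Q|D|$ on $Q$. By equivalence of norms,
$$\sup_Q|D|\lesssim \operatorname{avg}_Q|D|=2\operatorname{avg}_QD_+-\operatorname{avg}_QD\lesssim\varepsilon'+J^{-1}\sup_Q|D|,$$
with constants depending only on $\beta$ and $d$. For large $J$ this gives $\sup_Q|D|\lesssim\varepsilon'$. Hence a maximizer exists and satisfies the bound. ∎

**Lemma 2.** *(a) We have $\sum_j|c_j|=1$, $\sum_jc_j(\lambda_j)_+=A$, and $\sum_jc_jP(\lambda_j)=0$ for every polynomial $P$ of degree less than $q$.*

*(b) Under A3, the function $K(z)=\ln\mathbb Ee^{zV}$ satisfies, for all real $z$,*
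$$-a_2\ln(2+|z|)-C\le K(z)-z_+\le zK'(z)-z_+\le0 .$$

**Proof.** (a) The first identity is clear. The last holds because $\sum_{j=0}^{2q-1}(-1)^j\cos(\pi jk/q)=0$ for $0\le k<q$. For the second, $q/2$ is odd, so the formula for the Dirichlet kernel gives
$$\sum_{|j|\le q/2}(-1)^j\cos\frac{\pi j}q=\frac{\sin\big(\frac{q+1}2(\pi+\frac\pi q)\big)}{\sin\big(\frac12(\pi+\frac\pi q)\big)}=\tan\frac\pi{2q}.$$

(b) Restrict the expectation to the event that $V$ is within $1/(2+|z|)$ of $1$ if $z>0$, and of $0$ otherwise. This gives the first inequality. The second follows from convexity and $K(0)=0$. The third follows from $0\le K'\le1$. ∎

In Case II, put
$$\nu=\Big(\frac{\ell^3\Lambda^{a_2}}{nh^d}\Big)^{1/2}\le(\Lambda w)^{a_2/2}\le\ell^{-6}.\tag{8}$$
The next lemma shows that the pilot error $\delta$ leaves no additive term in the recursion (7).

**Lemma 3.** *Assume A1–A3 and Case II. Let $\hat G$ and $\theta_t\in\mathcal S_h$ be fixed, with*
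$$\|\hat G-G\|\le\delta,\qquad\|\theta_t-\theta\|\le1/\ell,\qquad\eta:=[\theta_t-\theta]_0\le\ell^{-3}/\Lambda .$$
*Then, with high probability,*
$$[\theta_{t+1}-\theta]_0\le\eta/3+C(h^\beta+\nu/A).$$
*For the known-law version, the same holds with $\|\cdot\|$ in place of $[\cdot]_0$ in both places.*

**Proof.** Write $\theta-\theta_t=c+u$ with $\|u\|=\eta$ and $|c|\le1/\ell$. Then
$$Z_i=e^{c+u(X_i)}V_i+E(X_i),\qquad E=(G-\hat G)e^{-\theta_t},\qquad\|E\|\lesssim\delta .$$
Put $z_j=e^c\lambda_j$ and $\xi_{ij}=\exp(\lambda_jZ_i-K(z_j))$. Its conditional mean given $X_i=x$ is
$$\mu_j(x)=e^{\lambda_jE(x)}(1+y_j(x)),\qquad y_j(x)=e^{K(z_je^{u(x)})-K(z_j)}-1 .$$
Since $K(ze^u)-K(z)=\int_0^uze^vK'(ze^v)\,dv$, Lemma 2(b) yields
$$y_j(x)=e^c(\lambda_j)_+u(x)+O(\eta\ln\Lambda+\Lambda^2\eta^2),\qquad|y_j(x)|\lesssim\Lambda\eta .\tag{9}$$
Also $\lambda_jZ_i\le(z_j)_++1$. Thus $0\le\xi_{ij}\lesssim\Lambda^{a_2}$ by Lemma 2(b). As $\mu_j\lesssim1$, the conditional variance of $\xi_{ij}$ is $O(\Lambda^{a_2})$.

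*Stochastic error.* Transfer a fixed orthonormal polynomial basis, containing the constant, from the unit cube to each cube of side $h$. By A2 and Bernstein's inequality, with high probability every cube contains $O(Nh^d)$ design points, and its Gram matrix divided by $Nh^d$ has eigenvalues at least $1/(2L)$. On this event $\hat\Pi$ reproduces $\mathcal S_h$ and is bounded in sup norm.

Condition on such a design. For each basis function $\phi$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\sum_i\phi(X_i)\big(\xi_{ij}-\mu_j(X_i)\big)\Big|>Nh^d\nu\Big)\le2\exp\Big(-\frac{Nh^d\nu^2}{C\Lambda^{a_2}}\Big)\le2e^{-\ell^2/C'} .$$
Hence, with high probability and for all $j$,
$$\|\hat\Pi\xi_{\cdot j}-\hat\Pi\mu_j\|\lesssim\nu,\qquad\Big|\frac1N\sum_i\big(\xi_{ij}-\mu_j(X_i)\big)\Big|\lesssim\nu .\tag{10}$$

*Removal of the pilot error.* Let $\mathcal E(\lambda)=N^{-1}\sum_ie^{\lambda E(X_i)}$ and $\Phi_x(\lambda)=e^{\lambda E(x)}/\mathcal E(\lambda)$. By (6), $\Lambda\delta\le\ell^{-4}$. So both functions are analytic and equal to $1+O(\Lambda\delta)$ on the complex disc $|\lambda|\le2\Lambda$. By Cauchy's estimates, $\Phi_x$ is within $O(2^{-q})$ of a polynomial of degree less than $q$ on $[-\Lambda,\Lambda]$. Lemma 2(a) gives
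$$\sum_jc_j\Phi_x(\lambda_j)=O(n^{-\beta})\quad\text{uniformly in }x.\tag{11}$$

By (9) and (10), $e^{K(z_j)}/\hat M_j=(1+\epsilon_j)/\mathcal E(\lambda_j)$ for numbers $\epsilon_j=O(\Lambda\eta+\nu)$. Therefore $A\,\hat\Pi W=\hat\Pi S+O(\nu)$, where
$$S(x)=\sum_jc_j\Phi_x(\lambda_j)(1+\epsilon_j)(1+y_j(x)).$$
Expand the product. Using (11), then (9) and Lemma 2(a), we get
$$\begin{aligned}S(x)&=\sum_jc_j\epsilon_j+\sum_jc_jy_j(x)+O\big(n^{-\beta}+(\Lambda\eta+\nu)(\Lambda\delta+\Lambda\eta)\big)\\&=\sum_jc_j\epsilon_j+e^cAu(x)+O\big(n^{-\beta}+\eta\ln\Lambda+\ell^{-3}\Lambda\eta+\nu\big).\end{aligned}$$
The first sum does not depend on $x$. Recall that $A\asymp\Lambda/\ell^2$, $\Lambda\ge\ell^3$ and $n^{-\beta}\lesssim h^\beta$. It follows that
$$S/A=\text{constant}+u+o(1)\,\eta+O(h^\beta+\nu/A).$$
Since $u$ is within $O(h^\beta)$ of $\mathcal S_h$, the same expansion holds for $\hat\Pi W$. This proves the first claim.

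For the known-law version, take $c=0$ and $u=\theta-\theta_t$, and replace $\mathcal E$ by $1$ and each $\epsilon_j$ by $0$. The constant then vanishes. ∎

For the lower bound, let $X$ be uniform and $V\sim\mathrm{Beta}(a_1,a_2)$, with $U$ the standardized version of $V$. Fix a pair $(g_0,r_0)$ satisfying A1, and let $G_0,F_0$ be as in (4). Take a nonzero smooth function $\varphi$ supported in $(0,1)^d$ and a large constant $C_1$. Define
$$\Delta=h^\beta\ell^{-C_1},\qquad\ln r_1(x)=\ln r_0(x)+\Delta\varphi(x/h),$$
and let $F_1$ correspond to $r_1$. We write $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 4.** *There is a random function $B$, independent of the design and the errors, with $\|B\|_{H^\alpha}\lesssim\ell^{-1/a_1}$ surely, such that the following holds. Let $P_k$ be the law of the sample when*
$$Y_i=G_0(X_i)+B(X_i)+F_k(X_i)V_i,\qquad k=0,1 .$$
*If $C_1$ is large enough, then $\mathsf H^2(P_0,P_1)\to0$.*

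**Proof.** *Step 1: the random mean.* Put $\sigma=\alpha+d/2$ if $\alpha<1$, and $\sigma=\alpha+1+d/2$ otherwise. The $L^2$-Sobolev space $\mathcal W^\sigma(\mathbb R^d)$ is an algebra of bounded continuous functions, since $\sigma>d/2$. Let $(\psi_\iota)$ be a compactly supported orthonormal wavelet basis of $L^2(\mathbb R^d)$ of regularity greater than $\sigma$, with levels $j(\iota)\ge0$. Define
$$\Xi_v=\sum_\iota2^{-\sigma j(\iota)}v_\iota\psi_\iota .$$
We use two standard facts [18]. If $\sup|v_\iota|\le1$, then $\Xi_v$ has bounded $H^\alpha$ norm on $\mathbb R^d$. Every $u\in\mathcal W^\sigma$ equals $\Xi_v$ with $v_\iota=2^{\sigma j(\iota)}\langle u,\psi_\iota\rangle$ and $|v|^2:=\sum v_\iota^2\lesssim\|u\|^2_{\mathcal W^\sigma}$.

Let the $\zeta_\iota$ be independent with density $\cos^2(\pi z/2)$ on $[-1,1]$, and put
$$B(x)=\delta_0\,\Xi_\zeta(x/\rho),\qquad\delta_0=n^{-\gamma}\ell^{-1/a_1}.$$
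Then $\|B\|_{H^\alpha}\lesssim\delta_0\rho^{-\alpha}\lesssim\ell^{-1/a_1}$, and $n\rho^d\delta_0^{a_1}\asymp1/\ell$. The squared Hellinger distance between the laws of $\zeta$ and $\zeta+v$ is $O(|v|^2)$.

*Step 2: revealing the distance to the boundary.* Choose a smooth $\chi_0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\chi_0(t-k)^2=1$. Given $V$, draw a label $k\in\mathbb Z$ with probability $\chi_0(\log_2\frac V{1-V}-k)^2$. Put $I=\mathbf 1\{k>0\}$ and $S=2^{-|k|}$. For dyadic $s$,
$$\mathbb P(I=0,S=s)\lesssim s^{a_1},\qquad\mathbb P(I=1,S=s)\lesssim s^{a_2}.$$
Given the label, $|V-I|/S$ has a density whose square root is supported in $[0,2]$ and is Lipschitz on $\mathbb R$, uniformly in $k$. Thus, for numbers $F,F'\asymp1$ and $y\in\mathbb R$, the conditional laws satisfy
$$\mathsf H^2(FV,\ F'V-y)\lesssim(F'-F)^2+\min\Big\{1,\frac{((F'-F)I-y)^2}{S^2}\Big\}.\tag{12}$$

Condition on all design points and labels, whose joint law is the same under both hypotheses. Put $D_i=I_i\,(F_1-F_0)(X_i)$. Let $u(x)=\delta_0\Xi_v(x/\rho)$, where $v$ is square summable and may depend on the conditioning variables. The vector $(Y_i-G_0(X_i))_i$ is the image under a single map of

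- the independent variables $\zeta$ and $(F_0(X_i)V_i)_i$, under $P_0$;
- the independent variables $\zeta+v$ and $(F_1(X_i)V_i-u(X_i))_i$, under $P_1$.

Apply subadditivity of $\mathsf H^2$ and (12), then average and discard the labels. This gives
$$\mathsf H^2(P_0,P_1)\lesssim nh^d\Delta^2+\mathbb E\Big[|v|^2+\sum_i\min\Big\{1,\frac{(D_i-u(X_i))^2}{S_i^2}\Big\}\Big].\tag{13}$$

If $a_2\ge2$ or $\beta\kappa\le\gamma$, take $u=0$. Summing over the values of $S$ bounds (13) by $C\ell\,nh^d\Delta^{\bar a}$. By (3) this is $O(\ell^{1-\bar aC_1})$, and we are done. From now on, $a_2<2$ and $\beta\kappa>\gamma$.

*Step 3: interpolation.* Rescale by
$$x_i=X_i/\rho,\qquad s_i=S_i/\delta_0,\qquad\varepsilon=\Delta/\delta_0<1,\qquad t_{il}=|x_i-x_l|^{\bar\alpha}.$$
Let $R-2$ bound the diameters of the supports of the $\psi_\iota$. Call $l\ne i$ a *neighbour* of $i$ if $|x_i-x_l|\le R$, and call $l$ *sharp* if $s_l\le1$. Let $n_i$ be the number of sharp neighbours of $i$. Let $\mathcal N_i$ be the set of those with $s_l\le t_{il}$.

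Take a smooth $\chi$ supported in the unit ball with $\chi(0)=1$. For $l\in\mathcal N_i$, put
$$\chi_{il}(x)=\begin{cases}\chi\big((x-x_l)/|x_i-x_l|\big),&\alpha<1,\\[2pt]\chi(x-x_l)\,\langle x-x_i,x_l-x_i\rangle/|x_l-x_i|^2,&\alpha\ge1.\end{cases}$$
Then $\chi_{il}(x_i)=0$, $\chi_{il}(x_l)=1$ and $\|\chi_{il}\|_{\mathcal W^\sigma}\lesssim1/t_{il}$. The function
$$u_i(x)=\chi(x-x_i)\prod_{l\in\mathcal N_i}(1-\chi_{il}(x))$$
equals $1$ at $x_i$ and vanishes at each $x_l$ with $l\in\mathcal N_i$. By the algebra property, its Sobolev and sup norms are at most $C\prod_{l\in\mathcal N_i}(C/t_{il})$.

Write $y_{il}=\max(s_l,t_{il})$. For $l\in\mathcal N_i$ we have $y_{il}=t_{il}$. For any other neighbour, $1/s_l\le R/y_{il}$. Also $1+n_i\le2^{n_i}$, and $y_{il}\le R$ for sharp neighbours. Consequently, for a large constant $C_2$,
$$(1+n_i)\Big(\|u_i\|_{\mathcal W^\sigma}^2+\sum_{l\ne i}\frac{u_i(x_l)^2}{s_l^2}\Big)\lesssim\Gamma_i:=\prod_{l\text{ neighbour of }i}\Big(1+\frac{C_2}{y_{il}^2}\Big).\tag{14}$$

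We interpolate only at the points where this lowers the cost in (13). Put
$$\mathcal I=\{i:D_i\ne0,\ \Gamma_i\le\min(s_i^{-2},\varepsilon^{-2})\},\qquad u(x)=\sum_{i\in\mathcal I}D_iu_i(x/\rho).$$
Every $i\in\mathcal I$ is sharp, since $\Gamma_i\ge1$. Two functions $u_i,u_{i'}$ can both be nonzero at a point, or share a nonzero wavelet coefficient, only if $i$ and $i'$ are neighbours. Moreover,
$$D_l-u(X_l)=D_l\mathbf 1\{l\notin\mathcal I\}-\sum_{i\in\mathcal I,\,i\ne l}D_iu_i(x_l).$$
By Cauchy–Schwarz, (14) and $|D_i|\lesssim\Delta$, the bracket in (13) is at most a constant times
$$\sum_{i\in\mathcal I}\varepsilon^2\Gamma_i+\sum_{i\notin\mathcal I,\,D_i\ne0}\min\Big\{1,\frac{\varepsilon^2}{s_i^2}\Big\}=\sum_{D_i\ne0}\omega_i,\qquad\omega_i:=\min\Big\{1,\frac{\varepsilon^2}{s_i^2},\varepsilon^2\Gamma_i\Big\}.\tag{15}$$

*Step 4: the expected cost.* Let $p=b-a_2$, so that $0<p<2$ and $p\le a_1+d/\bar\alpha$. For $l\ne i$ and $t>0$,
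$$\mathbb P(l\text{ is a neighbour of }i,\ y_{il}\le t\mid X_i)\lesssim\rho^d\delta_0^{a_1}\,t^{a_1}\min(1,t)^{d/\bar\alpha}.$$
We also have
$$\min(1+C_2y^{-2},\varepsilon^{-2})^{p/2}-1\lesssim\min(\varepsilon^{-p},y^{-p},y^{-2}).$$
Take the expectation of the left side at $y=y_{il}$, on the event that $l$ is a neighbour of $i$. The range $y\le\varepsilon$ and each of the $O(\ell)$ dyadic ranges in $[\varepsilon,1]$ contribute $O(\rho^d\delta_0^{a_1})$. So does the range $y>1$, because $a_1<2$. The indices $l$ are independent given $X_i$, and truncating each factor of $\Gamma_i$ at $\varepsilon^{-2}$ gives an upper bound for $\min(\Gamma_i,\varepsilon^{-2})$. Hence
$$\mathbb E\big[\min(\Gamma_i,\varepsilon^{-2})^{p/2}\,\big|\,X_i\big]\le\exp(C\ell\,n\rho^d\delta_0^{a_1})\lesssim1 .\tag{16}$$

If $s_i\le1$, use
$$\omega_i\le\omega_i^{b/2}\le\min(1,\varepsilon/s_i)^{a_2}\,\varepsilon^p\min(\Gamma_i,\varepsilon^{-2})^{p/2}.$$
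If $s_i>1$, use $\omega_i\le\varepsilon^2/s_i^2$. The label of $i$ is independent of $(X_i,\Gamma_i)$. Summing over its values and applying (16), we obtain
$$\mathbb E[I_i\omega_i\mid X_i]\lesssim\delta_0^{a_2}(\ell\varepsilon^b+\varepsilon^2)\lesssim\ell\,\delta_0^{a_2}\varepsilon^b .$$

Finally, $D_i\ne0$ requires $I_i=1$ and $X_i\in[0,h]^d$. Also $\Delta^2\le\delta_0^{a_2}\varepsilon^b$. Thus (13), (15) and (3) give
$$\mathsf H^2(P_0,P_1)\lesssim\ell\,nh^d\delta_0^{a_2-b}\Delta^b\asymp\ell^{1+p/a_1-bC_1},$$
which tends to zero for large $C_1$. ∎

## 4. Main Theorem

**Theorem 1.** *Let $d\ge1$, $0<\alpha\le\beta$, $0<a_1\le a_2$ and $m\in\mathbb N^d$ with $|m|<\beta$. With $\kappa$ as in (2), put $\varepsilon_n=n^{-(\beta-|m|)\kappa}$. There is a constant $C$ such that the following hold for large $n$.*

*(i) Under A1–A3, the estimator $\hat\theta$, which uses only the data and $(\alpha,\beta,a_1,a_2)$, satisfies*
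$$\mathbb P\Big([2\hat\theta-\ln r]_m>(\ln n)^C\varepsilon_n\Big)\le n^{-2}.$$
*In particular, $[2\hat\theta-\ln r]_m=O_{a.s.}((\ln n)^C\varepsilon_n)$.*

*(ii) Under A1–A3, with probability at least $1-n^{-2}$,*
$$\|\partial^m\hat r-\partial^mr\|\le(\ln n)^C\begin{cases}\varepsilon_n,&\text{if the error law is known,}\\ \varepsilon_n+n^{-1/2}+n^{-2\gamma},&\text{otherwise.}\end{cases}$$

*(iii) Let $X$ be uniform and $V\sim\mathrm{Beta}(a_1,a_2)$, and let both laws be known. Let $\mathcal L_n$ be the loss in (i), or the loss in (ii), of an arbitrary sequence of estimators. Then*
$$\sup_{(g,r)\text{ satisfying A1}}\mathbb P\big(\mathcal L_n>(\ln n)^{-C}\varepsilon_n\big)>1/4 .$$
*Moreover, there is one fixed pair $(g,r)$ satisfying A1 for which this probability exceeds $1/4$ for infinitely many $n$.*

**Remark 1.** The laws in (iii) satisfy A2 and A3 when $L$ is large enough. For such $L$, $(\beta-|m|)\kappa$ is both the minimax exponent and the best almost sure exponent for the loss in (i). Knowledge of the design density and of the error law does not improve it. The same exponent is optimal for $\partial^mr$ if the error law is known, or if $(\beta-|m|)\kappa\le\min(1/2,2\gamma)$.

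**Remark 2.** If $a_2<2$, then (3) gives $\kappa>1/(2\beta+d)$ for every $\alpha>0$. If $a_1=a_2=a\le2$, and either $d\ge2$ or $a\ge1/2$, then
$$\kappa=\frac{2\alpha+d}{(2\beta+d)(a\alpha+d)} .$$
For $a_1=a_2$, smoother means are also covered. Part (i) with $\alpha=\beta$ gives $\kappa=1/(\bar a\beta+d)$. This value cannot be improved even if $g$ is known. Indeed, (12) with $y=(F'-F)\mathbb EV$ bounds the squared Hellinger distance between the samples under $(g_0,r_0)$ and $(g_0,r_1)$ by $C\ell\,nh^d\Delta^{\bar a}$, which tends to zero. Thus, for $a_1=a_2<2$, the unknown mean lowers the exponent exactly when $\alpha<\beta$.

**Remark 3.** The two endpoints have different roles when $\alpha\le\beta$. The sharper one is spent on locating $G$, and the flatter one measures $F$. If $a_2\ge2$, the exponent is the classical one, however sharp the other endpoint is.

**Proof. Proof of (i).** All bounds below hold with high probability.

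By A2 and A3, every dyadic cube of side $\rho/J$ contains a point of the first batch with $V_i\le(\ell^3/(n\rho^d))^{1/a_1}$. Lemma 1 gives $\|\hat G-G\|\le\delta$.

Consequently $|R_i-F(X_i)V_i|\le\delta$. Every dyadic cube of side $h/J$ contains a point of the second batch with $1-V_i\le(\ell^3/(nh^d))^{1/a_2}$. Lemma 1 gives $\|\hat F-F\|\lesssim w$, and so
$$\|\theta_0-\theta\|\lesssim w .\tag{17}$$
When $a_2<2$, (3) gives $(nh^d)^{-1/a_2}\lesssim h^\beta$. Hence
$$w\preceq\max(n^{-\gamma},h^\beta)\qquad\text{if }a_2<2.\tag{18}$$

We claim that in each case
$$[\hat\theta-\theta]_0\preceq h^\beta,\qquad\|\hat\theta-\theta\|\le1/\ell,\tag{19}$$
and that $\|\hat\theta-\theta\|\preceq h^\beta$ for the known-law version. Part (i) then follows from (4), (5) and the Borel–Cantelli lemma.

*Case I.* The claim follows from (17) and (18).

*Case II.* Put $\eta_t=[\theta_t-\theta]_0$. We check the hypotheses of Lemma 3 by induction. They hold for $t=0$ by (6) and (17). If they hold up to step $t<T$, then (6) and (8) give
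$$\Lambda\eta_{t+1}\le\ell^{-3}/3+C\ell^{-4}\le\ell^{-3}.$$
The $W_i$ sum to zero, because $\sum_jc_j=0$. Their fitted values therefore also sum to zero, so
$$\|\theta_{t+1}-\theta_t\|\le2[\theta_{t+1}-\theta_t]_0\le2(\eta_t+\eta_{t+1})\le4\ell^{-6}.$$
Thus $\|\theta_{t+1}-\theta\|\le Cw+4T\ell^{-6}\le1/\ell$, which completes the induction. For the known-law version, take $\eta_t=\|\theta_t-\theta\|$, and only the first of these checks is needed.

Since $3^{-T}\le n^{-\beta}$, Lemma 3 yields $\eta_T\lesssim h^\beta+\nu/A$, where
$$\nu/A\preceq\Lambda^{a_2/2-1}(nh^d)^{-1/2}.$$
If $a_2\ge2$, this is $\preceq(nh^d)^{-1/2}\asymp h^\beta$. If $a_2<2$, then $\beta\kappa>\gamma$, and (18) and (3) give
$$\nu/A\preceq n^{-\gamma(1-a_2/2)}(nh^d)^{-1/2}\asymp h^\beta .$$

*Case III.* Here $d=1$, $\beta\kappa>\gamma$ and $b-a_2=a_1+1/\bar\alpha$. For $x,x'$ in the same dyadic interval of length $\rho$,
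$$|(\hat G-G)(x)-(\hat G-G)(x')|\lesssim\delta\,(|x-x'|/\rho)^{\bar\alpha}.$$
For $\alpha>1$ this follows from (5). For $\alpha\le1$, use the Hölder condition on $G$ and the fact that $\hat G$ is a polynomial with oscillation $O(\delta)$ on the interval. Since $\tau\le\rho$, every pair used by the estimator satisfies
$$\big|R_i-R_l-F(X_i)V_i+F(X_l)V_l\big|\preceq h^\beta .\tag{20}$$

Put $\pi_n=n\tau h^{\beta a_1}\asymp(h^\beta n^\gamma)^{b-a_2}$, which is of the order of a negative power of $n$. By (3), $nh^{1+\beta a_2}\pi_n\asymp1$. Since $a_1\le a_2$, this gives $h/\tau\gtrsim\pi_n^{-2}$.

Call a dyadic interval of length $\tau$ *occupied* if it contains a point of the batch of indices $l$ with $V_l\le h^\beta$. Each interval is occupied with probability $\gtrsim\pi_n/\ell$. In a dyadic interval $Q$ of length $h/J$, the expected number of occupied intervals is $\gtrsim1/(\ell\pi_n)$. Occupancy indicators are negatively associated, so Chernoff's bound applies [19]. Hence the occupied intervals in $Q$ have total length $\gtrsim h\pi_n/\ell$.

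The other batch places a point with $1-V_i\le\ell^{4/a_2}h^\beta$ in their union, except with probability
$$\exp\big(-c\ell^2nh^{1+\beta a_2}\pi_n\big)\le e^{-c'\ell^2}.$$
By (20), the upper-envelope form of Lemma 1 applies with $\varepsilon\preceq h^\beta$. It gives $\|\tilde F-F\|\preceq h^\beta$, and therefore $\|\hat\theta-\theta\|\preceq h^\beta$. This proves the claim.

**Proof of (ii).** By (19), write $\theta-\hat\theta=c+u$ with $|c|\le1$ and $\|u\|\preceq h^\beta$, taking $c=0$ if the error law is known. Then
$$\hat r=r\,e^{-2u}(1+\epsilon),\qquad1+\epsilon=\frac{\hat v}{e^{2c}\operatorname{Var}V}.$$
For a known law, $\epsilon=0$. Otherwise, conditionally on the earlier batches, the variables defining $\hat v$ are bounded independent copies of $e^{c+u(X)}V+E(X)$ with $\|E\|\lesssim\delta$. Their variance is $e^{2c}\operatorname{Var}V+O(\|u\|+\delta^2)$. Since $\operatorname{Var}V\ge L^{-2}$, Hoeffding's inequality gives
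$$|\epsilon|\preceq h^\beta+n^{-2\gamma}+n^{-1/2}.$$
By (5), $\|\partial^ku\|\preceq h^{\beta-|k|}$ for $|k|\le|m|$. Leibniz's rule and the chain rule now give $\|\partial^m(\hat r-r)\|\preceq h^{\beta-|m|}+|\epsilon|$.

**Proof of (iii).** Take any pair $(g_0,r_0)$ whose norms in A1 are strictly less than $L$. Under hypothesis $k$ of Lemma 4, the variance is $r_k$ and the mean is
$$g_0+B+(F_k-F_0)\,\mathbb EV .$$
The $H^\beta$ norms of $\ln r_1-\ln r_0$ and $F_1-F_0$ tend to zero, and so does $\|B\|_{H^\alpha}$. Since $\alpha\le\beta$, all these pairs satisfy A1 for large $n$, and they converge uniformly to $(g_0,r_0)$. Furthermore,
$$[\ln r_1-\ln r_0]_m\asymp\Delta h^{-|m|},\qquad\|\partial^m(r_1-r_0)\|\asymp\Delta h^{-|m|}\asymp\ell^{-C_1}\varepsilon_n .$$
Take $C>C_1$. An estimate with loss at most $\ell^{-C}\varepsilon_n$ identifies $k$. By Lemma 4, every test between $P_0$ and $P_1$ has total error probability $1-o(1)$. So for each large $n$, one of these pairs satisfies
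$$\mathbb P(\mathcal L_n>\ell^{-C}\varepsilon_n)>1/4 .\tag{21}$$

It remains to find a fixed pair. The set $\Theta$ of pairs $(g,\ln r)$ satisfying A1 is compact in the uniform metric. On $\Theta$, the law of the sample is continuous in total variation, because $V$ has a density. The target is continuous by the Arzelà–Ascoli theorem, because $|m|<\beta$. The probability in (21) is therefore lower semicontinuous, and the sets
$$\Theta_M=\{(g,\ln r)\in\Theta:\text{(21) fails for all }n\ge M\}$$
are closed.

If these sets covered $\Theta$, Baire's theorem would give a nonempty relatively open set inside one of them. Multiplying one of its elements by a constant slightly below one gives an element of that open set with norms strictly less than $L$. The construction above, centred at this element, stays in the open set for large $n$. This contradicts (21). Hence some pair lies in no $\Theta_M$. ∎

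## 5. Conclusions

For bounded independent errors with polynomial mass near their endpoints, and a mean no smoother than the variance, we have found the minimax and almost sure exponents for the partial derivatives of the log-variance. They are attained in every dimension without knowledge of the mean, the design density or the error law. When both endpoint exponents are below two, the rate improves by a power of $n$ on the classical rate obtained in [1] with a known mean.

Several questions remain open. We have not determined the logarithmic factors, and the estimator uses $\alpha,\beta,a_1,a_2$. The case $\alpha>\beta$ is covered only when $a_1=a_2$. With an unknown error law, we do not claim that the two additional terms in Theorem 1(ii), which come from estimating one multiplicative constant, are optimal.
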